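# On Best Approximation by Ridge Functions: A Short Proof

Claude

*Autonomous unpublished manuscript*

We give an elementary proof of Maiorov's theorem that sums of $n$ arbitrary ridge functions approximate the Sobolev class $W_2^{r,d}$ in $L_2$ with error of exact order $n^{-r/(d-1)}$, for all $r>0$ and $d\ge 2$. The lower bound comes from one explicit radial function and the Cauchy–Schwarz inequality.

## 1. INTRODUCTION

A ridge function on $\mathbf R^d$, $d\ge2$, is a function $h(a\cdot x)$ with a direction $a\in\mathbf R^d$ and a profile $h\colon\mathbf R\to\mathbf R$. We are concerned with approximation by the set

$$M_n=\Big\{\sum_{j=1}^n h_j(a_j\cdot x):\ a_j\in S^{d-1},\ h_j \text{ locally integrable on }\mathbf R\Big\}.$$

Nothing is lost by taking the directions on the unit sphere $S^{d-1}$, since the profiles can be rescaled.

The order of approximation of Sobolev classes by $M_n$ in $L_2$ was found by Maiorov [10]. His lower bound combines orthogonal polynomials on the ball with a count of sign patterns based on theorems of Warren and Milnor. Other norms were treated by Gordon, Maiorov, Meyer, and Reisner [3] and by Maiorov [11]. Geuchen, Salanevich, Schavemaker, and Voigtlaender [2] closed a gap in [11] and extended the counting method to profiles of several variables.

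A second approach goes through radial functions and expansions in Chebyshev or Gegenbauer ridge polynomials. Oskolkov [12] for $d=2$, and Konovalov, Leviatan, and Maiorov [6, 7] for general $d$, showed that $M_n$ approximates a radial function essentially no better than polynomials of degree of order $n^{1/(d-1)}$. Together with lower estimates for polynomial approximation, this gives the order for Sobolev classes [7]. A recent application is due to Wang [15].

We take from the second approach the idea of using a radial function. The proof below, however, needs no orthogonal expansion on the ball, no special functions, no count of sign patterns, and no lower estimate for polynomial approximation. It uses only linear algebra and the basic properties of the Fourier transform.

Let us fix the notation. Let $B^d$ be the closed unit ball and $L_2=L_2(B^d)$. For a function $f$ and sets of functions $W$, $H$, put

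$$\operatorname{dist}(f,H,L_2)=\inf_{g\in H}\|f-g\|_{L_2(B^d)},\qquad \operatorname{dist}(W,H,L_2)=\sup_{f\in W}\operatorname{dist}(f,H,L_2).$$

The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L_2(\mathbf R^d)$. We write $\hat f(\xi)=\int f(x)e^{-ix\cdot\xi}\,dx$, and $\mathcal D^\rho f$ denotes the function with Fourier transform $|\xi|^\rho\hat f(\xi)$. The classes of real functions to be approximated are

$$\widetilde W_2^{r,d}=\Big\{f:\ \max_{0\le\rho\le r}\|\mathcal D^\rho f\|\le1\Big\},\qquad W_2^{r,d}=\big\{f\in\widetilde W_2^{r,d}:\ \operatorname{supp}f\subset B^d\big\}.$$

The second is the class of [10]. We include the first so that the result holds both with and without the condition on the support. The letters $c,c_0,c_1,\dots$ stand for positive constants that depend only on $r$ and $d$.

**THEOREM 1** (Maiorov). *For every real $r>0$ and all integers $d\ge2$ and $n\ge1$,*

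$$c_1n^{-r/(d-1)}\le \operatorname{dist}(W_2^{r,d},M_n,L_2)\le \operatorname{dist}(\widetilde W_2^{r,d},M_n,L_2)\le c_2n^{-r/(d-1)}.$$

The plan is as follows. The badly approximable function has the form $f=(-\Delta)^s\varphi$, where $\varphi$ is a smooth radial function supported in the ball and $s$ is of order $n^{1/(d-1)}$. In Section 2 we choose $\varphi$ so that $f$ satisfies a Bernstein inequality. In Section 3, given $n$ directions, we replace the symbol $|\xi|^{2s}$ of $(-\Delta)^s$ by a polynomial that vanishes in these directions. This turns $f$ into a function that is orthogonal to all the corresponding ridge functions, yet makes an angle of at most $\pi/4$ with $f$. Section 4 completes the proof. The upper bound follows the scheme of [10], and the Jackson inequality it requires is proved in the Appendix.

Several ingredients have precedents.

- Homogeneous polynomials vanishing in the given directions are the basis of the density theorems of Vostrecov and Kreines [13] and Lin and Pinkus [9].
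- Eldan and Shamir [1] compare radial functions with sums of ridge functions on the Fourier side. The preprint [16] tests such sums against derivatives of a compactly supported function. Both works concern depth separation for neural networks.
- Lemma 2 is a close relative of the quadrature bounds obtained from Vybíral's variant of the Schur product theorem [14]; see [4] and [8, Theorem 2].
- Repeated convolution is a standard way of constructing test functions; see [5, Section 1.3].

What we believe to be new is the direct argument for Theorem 2 and its combination with Lemma 1. No result of the cited papers is used in the proof.

## 2. A BERNSTEIN INEQUALITY FOR CONVOLUTION POWERS

Denote by $\mathcal R$ the space of real radial $C^\infty$ functions on $\mathbf R^d$ with support in $B^d$.

**LEMMA 1.** *For every integer $s\ge1$ there is $\varphi\in\mathcal R$ such that $f=(-\Delta)^s\varphi$ is not zero and*

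$$\|\mathcal D^\rho f\|\le c_0s^r\|f\|\qquad(0\le\rho\le r).$$

*Proof.* Fix a nonzero $\eta\in\mathcal R$, independent of $s$, and put $w(\xi)=|\xi|^2\hat\eta(\xi)$. This is a nonzero Schwartz function, and we normalize $\eta$ so that $\max|w|=2$. Then the set $E=\{\xi:|w(\xi)|\ge1\}$ is compact and has positive measure $|E|$.

Let $\varphi$ be the convolution of $s$ copies of $s^d\eta(sx)$. Each copy is smooth, radial, and supported in the ball of radius $1/s$, so $\varphi\in\mathcal R$. Since $\hat\varphi(s\xi)=\hat\eta(\xi)^s$, we have $\hat f(s\xi)=s^{2s}w(\xi)^s$. Hence $f\ne0$, and Parseval's identity gives

$$\frac{\|\mathcal D^\rho f\|^2}{\|f\|^2}=s^{2\rho}\,\frac{\int|\xi|^{2\rho}|w|^{2s}\,d\xi}{\int|w|^{2s}\,d\xi}.$$

Split the integral in the numerator over $E$ and its complement. On the complement $|w|^{2s}\le|w|^2$, and the denominator is at least $|E|$. Therefore

$$\frac{\|\mathcal D^\rho f\|^2}{\|f\|^2}\le s^{2r}\Big(\max_{\xi\in E}\,(1+|\xi|)^{2r}+\frac1{|E|}\int(1+|\xi|)^{2r}|w|^2\,d\xi\Big).$$

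The expression in parentheses is finite and does not depend on $s$ or $\rho$. ∎

## 3. FUNCTIONS ORTHOGONAL TO A SUM OF RIDGE FUNCTIONS

Let $\mathcal P_s$ be the space of real polynomials on $\mathbf R^d$ of degree at most $s$, and let $\mathcal P_s^h$ be its subspace of homogeneous polynomials of degree $s$. The dimension $N_s=\dim\mathcal P_s^h=\prod_{j=1}^{d-1}(1+s/j)$ satisfies

$$(s/d)^{d-1}\le N_s\le(s+1)^{d-1}.\tag{1}$$

**THEOREM 2.** *Let $\varphi\in\mathcal R$, $f=(-\Delta)^s\varphi$, and $1\le n<N_s$. Then*

$$\operatorname{dist}(f,M_n,L_2)\ge\Big(1-\frac n{N_s}\Big)^{1/2}\|f\|.$$

The proof rests on a lemma from linear algebra. Let $\sigma$ be the rotation invariant probability measure on $S^{d-1}$.

**LEMMA 2.** *For any points $a_1,\dots,a_n\in S^{d-1}$ with $n<N_s$, there is $Q\in\mathcal P_{2s}^h$ such that*

$$Q(a_1)=\dots=Q(a_n)=0,\qquad 0\le Q\le1\ \text{ on }S^{d-1},\qquad\int Q\,d\sigma\ge1-\frac n{N_s}.$$

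*Proof.* Write $N=N_s$, and give $\mathcal P_s^h$ the inner product of $L_2(\sigma)$. The polynomials vanishing at $a_1,\dots,a_n$ form a subspace of dimension $m\ge N-n$. Choose an orthonormal basis $q_1,\dots,q_N$ of $\mathcal P_s^h$ whose first $m$ elements span this subspace. For $\theta\in S^{d-1}$,

$$\sum_{k=1}^Nq_k(\theta)^2=\max\big\{p(\theta)^2:\ p\in\mathcal P_s^h,\ \|p\|_{L_2(\sigma)}=1\big\}.$$

By rotation invariance the right side does not depend on $\theta$, and integration of the left side shows that its value is $N$. Thus $Q=N^{-1}(q_1^2+\dots+q_m^2)$ lies between $0$ and $1$ on the sphere. It vanishes at every $a_j$, and its integral is $m/N$. ∎

*Proof of Theorem 2.* We may assume that $f\neq0$. Let $g(x)=\sum_{j=1}^nh_j(a_j\cdot x)$ belong to $M_n$. Take $Q$ from Lemma 2, and set

$$\kappa=\int Q\,d\sigma>0,\qquad u=(-1)^sQ(\partial_1,\dots,\partial_d)\,\varphi.$$

The function $u$ is real, smooth, and supported in $B^d$. Its Fourier transform is

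$$\hat u(\xi)=Q(\xi)\,\hat\varphi(\xi)=Q(\xi/|\xi|)\,\hat f(\xi)\qquad(\xi\ne0).\tag{2}$$

First we check that $u$ is orthogonal to $g$. Let $v_j(t)$ be the integral of $u$ over the hyperplane $a_j\cdot x=t$. The one-dimensional Fourier transform of $v_j$ is $\tau\mapsto\hat u(\tau a_j)=\tau^{2s}Q(a_j)\hat\varphi(\tau a_j)=0$, so $v_j\equiv0$. Since $h_j(a_j\cdot x)$ is integrable on $B^d$ and $u$ is bounded, Fubini's theorem gives

$$\int_{B^d}gu\,dx=\sum_{j=1}^n\int_{-1}^1h_j(t)\,v_j(t)\,dt=0.\tag{3}$$

Next, $\hat f$ is radial. Hence (2) and Parseval's identity, written in polar coordinates, give

$$\langle f,u\rangle=\kappa\|f\|^2,\qquad\|u\|^2=\|f\|^2\int Q^2\,d\sigma\le\kappa\|f\|^2,\tag{4}$$

where the last step uses $0\le Q\le1$. By (3), (4), and the Cauchy–Schwarz inequality,

$$\kappa\|f\|^2=\int_{B^d}(f-g)\,u\,dx\le\|f-g\|_{L_2(B^d)}\,\sqrt\kappa\,\|f\|.$$

Thus $\|f-g\|_{L_2(B^d)}\ge\sqrt\kappa\,\|f\|$, and $\kappa\ge1-n/N_s$. ∎

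## 4. PROOF OF THEOREM 1

The middle inequality holds because $W_2^{r,d}\subset\widetilde W_2^{r,d}$.

*Proof of the Lower Bound.* Put $s=\lceil2d\,n^{1/(d-1)}\rceil$. By (1), $N_s\ge2^{d-1}n\ge2n$. Let $f$ be the function of Lemma 1. Then $f/(c_0s^r\|f\|)$ belongs to $W_2^{r,d}$, and Theorem 2 yields

$$\operatorname{dist}(W_2^{r,d},M_n,L_2)\ge\frac1{\sqrt2\,c_0s^r}\ge c_1n^{-r/(d-1)}.\qquad∎$$

*Proof of the Upper Bound.* We need the following known fact (compare [9] and [10, Proposition 2]).

**PROPOSITION 1.** *If $n\ge N_s$, then every polynomial in $\mathcal P_s$ belongs to $M_n$.*

*Proof.* The evaluations $p\mapsto p(a)$, $a\in S^{d-1}$, span the dual of $\mathcal P_s^h$. So there are points $a_1,\dots,a_{N_s}\in S^{d-1}$ such that no nonzero element of $\mathcal P_s^h$ vanishes at all of them. The same is then true of $\mathcal P_k^h$ for each $k\le s$, as one sees on multiplying $p(y)\in\mathcal P_k^h$ by $y_1^{s-k}$. Hence the evaluations at these points span the dual of $\mathcal P_k^h$.

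In particular, for each multi-index $\alpha$ with $|\alpha|=k\le s$, there are numbers $\lambda_j$ such that $\partial^\alpha p=\sum_j\lambda_jp(a_j)$ for all $p\in\mathcal P_k^h$. The choice $p(y)=(x\cdot y)^k$ gives

$$k!\,x^\alpha=\sum_{j=1}^{N_s}\lambda_j\,(a_j\cdot x)^k.$$

The directions $a_j$ are the same for all monomials, and the proposition follows. ∎

Now let $k=\lfloor n^{1/(d-1)}\rfloor$, so that $k\ge\frac12n^{1/(d-1)}$. By (1), $N_{k-1}\le k^{d-1}\le n$. Proposition 1 and the Jackson inequality (A.1) give

$$\operatorname{dist}(\widetilde W_2^{r,d},M_n,L_2)\le\operatorname{dist}(\widetilde W_2^{r,d},\mathcal P_{k-1},L_2)\le ck^{-r}\le c_2n^{-r/(d-1)}.$$

This completes the proof of Theorem 1. ∎

*Remark.* The comparison theorem for radial functions [12, 6, 7] was not needed above. It too follows from Section 3, with explicit constants: for every radial $F\in L_2$ and $1\le n<N_s$,

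$$\operatorname{dist}(F,M_n,L_2)\ge\Big(1-\frac n{N_s}\Big)^{1/2}\operatorname{dist}(F,\mathcal P_{2s-2},L_2).\tag{5}$$

Indeed, extend $F$ by zero. As in (4), $\langle F,u\rangle=\kappa\langle F,f\rangle$ for every $f=(-\Delta)^s\varphi$ with $\varphi\in\mathcal R$. The proof of Theorem 2 therefore gives $\operatorname{dist}(F,M_n,L_2)\ge(1-n/N_s)^{1/2}\|F_0\|$, where $F_0$ is the orthogonal projection of $F$ onto the closure of $\Delta^s\mathcal R$.

The function $G=F-F_0$ is radial and orthogonal to $\Delta^s\mathcal R$. Averaging test functions over rotations shows that $\Delta^sG=0$ in the open ball. So $G$ is real analytic there, and $G=\sum_kb_k|x|^{2k}$ near the origin. For $k\ge s$, $\Delta^s|x|^{2k}$ is a positive multiple of $|x|^{2k-2s}$, which forces $b_k=0$. Thus $G$ agrees on the ball with an element of $\mathcal P_{2s-2}$, and (5) follows.

## APPENDIX

For completeness we prove the classical Jackson inequality in the form used above: for every $f\in\widetilde W_2^{r,d}$ and every integer $k\ge1$,

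$$\operatorname{dist}(f,\mathcal P_{k-1},L_2)\le ck^{-r}.\tag{A.1}$$

Put $R=k/(2e)$ and

$$f_R(x)=\frac1{(2\pi)^d}\int_{|\xi|\le R}\hat f(\xi)\,e^{ix\cdot\xi}\,d\xi,\qquad p(x)=\frac1{(2\pi)^d}\int_{|\xi|\le R}\hat f(\xi)\sum_{l=0}^{k-1}\frac{(ix\cdot\xi)^l}{l!}\,d\xi.$$

The polynomial $p$ is real because $\hat f(-\xi)=\overline{\hat f(\xi)}$, so $p\in\mathcal P_{k-1}$. By Parseval's identity, $\|f-f_R\|\le R^{-r}\|\mathcal D^rf\|\le R^{-r}$.

For $x\in B^d$ and $|\xi|\le R$, the exponential differs from its Taylor sum by at most $R^k/k!\le(eR/k)^k=2^{-k}$. Hence the Cauchy–Schwarz inequality gives, for $x\in B^d$,

$$|f_R(x)-p(x)|\le2^{-k}\int_{|\xi|\le R}|\hat f(\xi)|\,d\xi\le c_3\,2^{-k}k^{d/2}\|f\|\le c_4k^{-r}.$$

The two estimates together prove (A.1).
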